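# How Many Redundant Rules Must Be Learned? A Worst-Case Analysis of EBL on Disjunctive Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Explanation-based learning can make a query as cheap as possible by joining it to each relevant lookup with a direct rule. Doing this for every query can square the size of the knowledge base. This paper asks how many learned rules are needed, in the worst case, to approach that ideal on all queries at once. We consider disjunctive, non-recursive knowledge bases with uniform step costs and independent lookups whose order of likelihood is known. Each query has its own strategy, and no new predicates are allowed. A rule set has *stretch* $s$ if no query costs more, in expectation, than $(si+d)/(i+d)$ times its ideal, where $i$ and $d$ are the costs of a reduction and a lookup.

For irredundant knowledge bases with $m$ rules, $\Theta(m/\varepsilon)$ learned rules are necessary and sufficient for stretch $1+\varepsilon$, when $1/m\le\varepsilon<1$. If up to $r$ derivation paths may join a goal to a lookup, the number for each fixed non-integer stretch $s>1$ is $m\cdot\min(m,r^{1/\lfloor s\rfloor})^{1\pm o(1)}$.

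## 1 Motivation

An explanation-based learning (EBL) system replaces a chain of rules by one new, redundant rule. Keeping every such rule can make a system slower [Minton, 1988]. [Greiner and Likuski, 1989] studied this issue in the expected-cost model of [Smith, 1989]. They showed that a single query to an irredundant knowledge base never loses by using a *direct rule*, which joins it to a lookup in one step. They also observed that different queries want different rules, and that the large gains may require several rules together.

This suggests giving every query all of its direct rules. Consider, however, the "broom" of Figure 1, in which $n$ increasingly general categories lie above $k$ kinds of stored fact. It has $n+k$ rules, and $nk$ direct rules to learn.

```
                                 ┌─→ x_1
    v_n → ... → v_2 → v_1 → v_0 ─┼─→ ...
                                 └─→ x_k
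```
*Figure 1: A broom. Arcs lead from goals to subgoals.*

Most of these rules are nearly worthless. Give each $v_h$ direct rules to about $1/\varepsilon$ of the likeliest lookups, and one rule to $v_0$. A query then wastes at most one reduction, and only after making $1/\varepsilon$ useful ones. Can every knowledge base be treated this economically?

The closest earlier results concern *shortcut sets*, which add arcs to a digraph until every reachable pair is joined by a short path [Thorup, 1997; Hesse, 2003; Kogan and Parter, 2022]. Paths of at most $s$ arcs give stretch $s$. Even on a directed path, this approach needs quadratically many arcs for any stretch below 2, and superlinearly many for any constant stretch [Yao, 1982; Alon and Schieber, 1987]. The lower bounds of that literature do not answer our question either, because a strategy can share one long path among many lookups.

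This paper shows that linearly many rules give any fixed stretch above 1 on every irredundant knowledge base. It then finds the exact exponent with which redundancy in the *original* knowledge base raises this number, for every non-integer stretch.

Section 2 sets up the model. Section 3 proves the bounds, first for stretch near 1 and then in general. Section 4 discusses what they mean for EBL systems.

## 2 Framework

This section defines the quantity we study, and then reduces questions about expected cost to questions about counting reductions.

**Knowledge Bases and Strategies:** A knowledge base (KB) is a finite directed acyclic graph. Its nodes are *goals*. An arc $u\to w$ is a *rule* $w\Rightarrow u$, which reduces $u$ to $w$. We say $w$ is *below* $u$ if a nonempty path leads from $u$ to $w$.

Some goals $x$ have a *lookup*, which succeeds with probability $p_x\in(0,1)$, independently of the others. We also call such goals lookups. The other goals have no stored facts.

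A *strategy* for the query $v$ is a sequence of reductions and lookups, each applied to $v$ or to a goal produced earlier. It must contain every lookup at or below $v$, and it stops at the first success. Each reduction costs $i>0$ and each lookup costs $d\ge0$. As in [Greiner and Likuski, 1989], each query has its own strategy, and only the steps performed are charged.

The *redundancy* of a KB is the largest number of paths from one goal to one lookup. Redundancy 1 means the KB is *irredundant*. Such a KB need not be a tree, since different queries may share subgoals.

**The Ideal Cost:** A *learned rule* is a new arc $u\to w$ with $w$ below $u$. Let $E^*(v)$ be the least expected cost of $v$ when all possible rules have been learned.

Rank the lookups $1,2,\dots$ by decreasing probability, breaking ties once and for all. For a query $v$, let $x_1,\dots,x_t$ be the lookups below $v$, in rank order. Each needs a reduction of its own, and a direct rule supplies it. Exchanging adjacent lookups shows that it is optimal to order them by probability divided by cost [Simon and Kadane, 1975]. Thus $E^*(v)$ is attained by an *ideal strategy*, which tries $x_1,x_2,\dots$ through direct rules and inserts $v$'s own lookup, if any, at some point.

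A set of learned rules has *stretch* $s\ge1$ if, after it is added, every goal $v$ has a strategy of expected cost at most
$$\frac{si+d}{i+d}\,E^*(v).$$
This is at most $sE^*(v)$. The normalization makes our bounds independent of $i$ and $d$.

Let $\Phi_s(m,r)$ be the least number of learned rules that suffices for stretch $s$ on every KB with at most $m$ rules and redundancy at most $r$. The rules may depend on the probabilities. Trivially $\Phi_s(m,r)=O(m^2)$.

**Counting Reductions:** An *$L$-base* for $(v,j)$ is a set $W$ of goals with two properties in the extended KB. Every member of $W$ can be reached from $v$ without leaving $W\cup\{v\}$. Each of $x_1,\dots,x_j$ can be reached from $W\cup\{v\}$ by at most $L$ rules.

**Lemma 1.** *Let $L\ge1$. If every $(v,j)$ has an $L$-base of size at most $\varepsilon j/4$, then the stretch is $L+\varepsilon$.*

*Proof.* The strategy works in rounds $k=0,1,\dots$. Round $k$ first produces the base for $(v,\min(2^k,t))$, using at most one reduction per member. It then tries, in order, the $x_j$ with $2^{k-1}<j\le\min(2^k,t)$, using at most $L$ reductions each. When $x_j$ is looked up, the number of reductions so far is at most
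$$Lj+(\varepsilon/4)2^{k+1}\le(L+\varepsilon)j.$$

Insert $v$'s own lookup immediately after the lookup that precedes it in the ideal strategy, or first if there is none. The two strategies then stop at the same lookup on every data base, and ours makes at most $L+\varepsilon$ times as many reductions. The ideal strategy makes at least one lookup per reduction, which gives the required cost ratio. ∎

**Lemma 2.** *Fix $s$ and a KB, and give all lookups the same sufficiently small probability $p$. Let $v$ be a goal with no lookup of its own and $t\ge1$ lookups below it. Any extension of stretch $s$ has a strategy for $v$ containing at most $st$ reductions.*

*Proof.* Otherwise every strategy for $v$ has expected cost at least $(1-p)^t((\lfloor st\rfloor+1)i+td)$. Since $E^*(v)\le t(i+d)$, stretch $s$ allows at most $t(si+d)$. The first quantity is larger when $p$ is small, and one $p$ works for all of the finitely many values of $t$. ∎

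## 3 Choosing the Rules to Learn

Subsection 3.1 gives a linear-size construction for stretch near 1 and shows that it is optimal for irredundant KBs. Subsection 3.2 iterates the construction to handle larger stretch, and proves a matching lower bound.

### 3.1 Stretch Close to One

**Theorem 1.** *For $0<\varepsilon\le1$,*
$$\Phi_{1+\varepsilon}(m,r)\le20m\lceil52r/\varepsilon\rceil.$$
*Given $r$ and $\varepsilon$, the rules depend only on the graph and the ranking of its lookups. They can be found in time $O(m\log m+mr/\varepsilon)$.*

The construction borrows three ideas. Splitting a graph into preferred paths and side branches follows [Eppstein, 1998]. Charging overhead to the size of the output is the filtering search of [Chazelle, 1986]. Hierarchies of increasingly sparse hubs are standard in tree shortcutting. Structures for ranked enumeration [Eppstein, 1998; Amarilli *et al.*, 2023] create auxiliary nodes and tolerate at least a constant-factor overhead. Here we may create no goals, and the overhead must be an $\varepsilon$ fraction.

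**Use a Binary Graph:** Discard the goals that have no lookup at or below them, and then the isolated goals. These need no learned rules, and at most $2m$ goals remain. We build an auxiliary acyclic graph whose nodes are *leaves* and two-way *forks*. Process the goals $v$ from the bottom up:

- If $v$ has rules to $w_1,\dots,w_k$, join $\mathrm{top}(w_1),\dots,\mathrm{top}(w_k)$ by a binary tree of $k-1$ new forks. Call its root $\mathrm{sub}(v)$. For $k=1$, this root is $\mathrm{top}(w_1)$.
- If $v$ has a lookup, create a leaf for it.
- If both $\mathrm{sub}(v)$ and this leaf exist, let $\mathrm{top}(v)$ be a new fork above the two. Otherwise let it be whichever exists.

The goal $v$ *owns* the nodes created for it. A goal with $k$ rules owns at most $k+1$ nodes, so there are $N\le3m$ nodes. Paths from $\mathrm{sub}(v)$ to the leaf of $x$ correspond one-to-one to nonempty paths from $v$ to $x$. (Parallel arcs count separately.)

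We will choose arcs that lead from nodes to nodes at or below them. Each such arc becomes a legitimate rule between the two owners, or vanishes if the owners coincide. We also learn a *link* from each $v$ with rules to the owner of $\mathrm{sub}(v)$, if that owner is not $v$. There are at most $m$ links.

Given a *threshold* $\theta\in\{0,1,\dots,\text{number of lookups}\}$, call a leaf *active* if its rank is at most $\theta$. Let $c_\theta(z)$ count the paths from $z$ to active leaves, including the empty path if $z$ is one.

An *$L$-skeleton* for $(z,\theta)$ is a set $W\ni z$ of nodes with two properties. All of $W$ is reachable from $z$ by chosen arcs within $W$. Every active leaf at or below $z$ is within $L$ chosen arcs of $W$.

If $\theta$ is the rank of $x_j$, then
$$j\le c_\theta(\mathrm{sub}(v))\le rj,\tag{1}$$
and the owners of an $L$-skeleton for $(\mathrm{sub}(v),\theta)$ form an $L$-base for $(v,j)$.

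**Prefer the Child That Fills Up First:** Fix an integer $B\ge1$. Call $z$ *heavy* at $\theta$ if $c_\theta(z)\ge B$, and *light* otherwise. The *key* of $z$ is the least threshold at which it is heavy, or $\infty$ if there is none.

At each fork $w$, the child with the smaller key is *preferred*, with ties broken arbitrarily. The other child is $\mathrm{side}(w)$. Whenever the side child is heavy, so is the preferred child. Following preferred children from $z$ down to a leaf gives $\mathrm{chain}(z)$. Chains may merge, but never split.

Each node carries at most $B$ *items*, and each item has a rank and a *target*. A leaf carries one item, with the leaf itself as target and its own rank. For a fork $w$, list the endpoints of all paths from $\mathrm{side}(w)$ to leaves, with multiplicity and in rank order.

- Each of the first $B-1$ entries gives an item, with that leaf's rank and with that leaf as target.
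- The $B$th entry, if there is one, gives a *marker* item, with that entry's rank and with target $\mathrm{side}(w)$.

An item is active if its rank is at most $\theta$. Thus $w$ has $\min(B,c_\theta(\mathrm{side}(w)))$ active items. It has an active marker exactly when $\mathrm{side}(w)$ is heavy.

To *explore* $z$, visit $\mathrm{chain}(z)$ and recursively explore the target of each active marker on it.

**Lemma 3.** *Let $z$ be heavy, and put $c=c_\theta(z)$.*

*(a) Every active leaf at or below $z$ either ends a visited chain, or lies at or below a light side child of a fork on a visited chain. In both cases it is the target of an active item on that chain.*

*(b) Counting repetitions, the exploration visits at most $c/B$ chains, which carry at most $2c$ active items in total.*

*Proof.* A path from $z$ to a leaf either follows $\mathrm{chain}(z)$ to its end or leaves it through a side child. If that child is heavy, it is explored in turn. Induction gives (a).

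Let $K(z)$ count the visits and $I(z)$ the active items. Let $z_1,\dots,z_k$ be the heavy side children along $\mathrm{chain}(z)$, so that $K(z)=1+\sum_jK(z_j)$. If $k=0$, then $K(z)=1\le c/B$. Otherwise, the last fork with a heavy side child also has a heavy preferred child. By induction,
$$c\ge B+\sum_jc_\theta(z_j)\ge B+B\sum_jK(z_j)=BK(z).$$

The chain of $z$ itself carries $c-\sum_jc_\theta(z_j)+kB$ active items. A second induction therefore gives $I(z)=c+B(K(z)-1)\le2c$. ∎

**Cut the Chains into Segments:** We define sets of *hubs* $H_0\supseteq H_1\supseteq\cdots$, starting with all nodes in $H_0$. For $h\in H_l$, let $\mathrm{next}_l(h)$ be the first member of $H_l$ after $h$ on its chain, if there is one. Classify the members of $H_l$ by the number, modulo 4, of members of $H_l$ that follow them on their chains. Let $H_{l+1}$ be a smallest of the four classes. Then $|H_l|\le N/4^l$.

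The *segment* $\mathrm{seg}_l(h)$ runs from $h$ to just before $\mathrm{next}_l(h)$, or to the end of the chain. Among any four consecutive members of $H_l$ on a chain, one belongs to $H_{l+1}$. Hence a level-$(l+1)$ segment consists of at most four level-$l$ segments, and a level-$l$ segment has at most $4^l$ nodes.

**Lemma 4.** *Suppose $\mathrm{chain}(z)$ carries $I$ active items, and let $k\ge0$ be an integer. The chain can be cut into at most $1+3k+3I/B$ consecutive pieces. Each piece is a segment of some level $l$ with at most $2^lB$ active items, except that the last may instead be $\mathrm{chain}(h)$ for some $h\in H_k$.*

*Proof.* Start at $z$. For $l=0,\dots,k-1$, cut off level-$l$ segments until the current node is in $H_{l+1}$ or the chain is exhausted. This takes at most three segments per level. Whatever remains is the chain of a member of $H_k$.

Call a level-$l$ segment *overfull* if it has more than $2^lB$ active items. Level-0 segments never are. Repeatedly replace an overfull segment by its constituent segments, which adds at most three pieces each time. Distinct level-$l$ segments on one chain are disjoint, so at most $I/(2^lB)$ of them are overfull. Summing over $l\ge1$, there are at most $I/B$ replacements. ∎

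Call the first node of a piece its *head*. The first head is $z$, and each later head is $\mathrm{next}_l$ of the previous one, for some $l$.

**Give Rarer Hubs More Rules:** For every $l$ and every $h\in H_l$, choose arcs from $h$ to

1. $\mathrm{next}_l(h)$;
2. the targets of the $2^lB$ best-ranked items on $\mathrm{seg}_l(h)$;
3. the targets of the $2^lB$ best-ranked items on $\mathrm{chain}(h)$.

If there are fewer items, take all of them. Nothing here depends on $\theta$. From one level to the next the allowance doubles, while the number of hubs falls by a factor of at least four. The number of arcs is therefore at most
$$\sum_{l\ge0}N4^{-l}(1+2^{l+1}B)=N(4/3+4B)\le6NB.$$

**Lemma 5.** *With these arcs, every $z$ that is heavy at $\theta$ has a 1-skeleton of size at most $13c_\theta(z)/B$.*

*Proof.* Explore $z$. For a visited chain with $I$ active items, let $k_0\ge0$ be least such that $I\le2^{k_0}B$. Then $k_0\le I/B$, because $k_0\ge1$ implies $I/B>2^{k_0-1}\ge k_0$. Lemma 4, with $k=k_0$, cuts the chain into at most $1+6I/B$ pieces. Each head has an arc of type 2 or 3 to the target of every active item in its piece.

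Let $W$ consist of all the heads. Arcs of type 1 connect the heads along each chain. Each visited chain other than the first begins at the target of an active marker, so it is entered from an earlier head. By Lemma 3(a), $W$ is a 1-skeleton. By Lemma 3(b), with $c=c_\theta(z)$, we have $|W|\le c/B+12c/B$. ∎

*Proof of Theorem 1.* Put $B=\lceil52r/\varepsilon\rceil$. Learn the rules for the arcs above, the links, and direct rules from each goal to the $B$ best lookups below it. The total is at most $18mB+m+mB\le20mB$.

For $j\le B$, the empty set is a 1-base for $(v,j)$. For $j>B$, (1) shows that $\mathrm{sub}(v)$ is heavy at the rank of $x_j$. Lemma 5 then gives a 1-base of size at most $13rj/B\le\varepsilon j/4$. Lemma 1 yields stretch $1+\varepsilon$.

For the running time, first sort the lookups. Merging sorted lists from the bottom up finds all items and direct rules in time $O(NB)$. The hubs take time $O(N)$. A heap finds the type 2 arcs of a level-$l$ hub in time $O(4^l+(l+1)2^lB)$. Its type 3 list is obtained by merging its type 2 list with the type 3 list of $\mathrm{next}_l(h)$. These costs sum to $O(N\log N+NB)$. ∎

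**Fewer Rules Will Not Do:** The broom shows that the dependence on $\varepsilon$ is right, even for trees.

**Theorem 2.** *For $m\ge2$ and $0<\varepsilon<1$,*
$$\Phi_{1+\varepsilon}(m,1)=\Theta(m\min(m,1/\varepsilon)).$$

*Proof.* The upper bound follows from Theorem 1 and the trivial bound. For the lower bound, take Figure 1 with $n=\lfloor m/2\rfloor$ and $k=\min(n,\lceil1/\varepsilon\rceil-1)$. Only $x_1,\dots,x_k$ have lookups.

Suppose some $v_h$ with $h\ge1$ lacks a direct rule to one of them. Its strategy must then produce an intermediate goal as well as all $k$ lookups, so it contains at least $k+1>(1+\varepsilon)k$ reductions. By Lemma 2, all $nk$ direct rules are needed. ∎

### 3.2 Trading Stretch Against Redundancy

Theorem 1 pays linearly for redundancy. A larger stretch lowers the price, and the exponent changes only at the integers.

**Theorem 3.** *Fix an integer $L\ge1$ and $0<\varepsilon\le1$. Then*
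$$\Phi_{L+\varepsilon}(m,r)=O\big(mr^{1/L}\log^3(2r)\big).$$

**Theorem 4.** *Fix an integer $L\ge1$, a stretch $s<L+1$, and $\delta>0$. For all sufficiently large $M$, some KB with at most $M$ rules and redundancy at most $M^L$ needs at least $M^{2-\delta}$ learned rules for stretch $s$. All of its lookups have the same probability.*

**Corollary.** *Fix a non-integer $s>1$, and put $\mu=\min(m,r^{1/\lfloor s\rfloor})$. As $\mu\to\infty$,*
$$\Phi_s(m,r)=m\,\mu^{1\pm o(1)}.$$

*Proof.* Take $L=\lfloor s\rfloor$. Theorem 3 and the trivial bound give the upper estimate. For the lower estimate, take $\lfloor m/M\rfloor$ disjoint copies of the KB of Theorem 4, with $M=\lfloor\mu\rfloor$. No learned rule joins two copies, and $\delta$ is arbitrary. ∎

**Reuse Skeletons as Guides:** An *$(L,B)$-guide of width $\Delta$* consists of a set of chosen arcs and, for each node $z$, a list $\Gamma(z)$ of at most $\Delta$ nodes at or below $z$. Whenever $c_\theta(z)<B$, every active leaf at or below $z$ must be within $L-1$ chosen arcs of $\Gamma(z)$.

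**Lemma 6.** *Suppose we have an $(L,B)$-guide of width $\Delta$, and let $\lambda=\lceil\log_2B\rceil$. After choosing at most $N(6+(\lambda+1)(\Delta+1))$ further arcs, every $(z,\theta)$ has an $L$-skeleton of size at most*
$$\max\{1,\ (13+3\lambda)c_\theta(z)/B\}.$$

*Proof.* Build the chains, items and hubs for this $B$. Choose the following arcs.

- All arcs of type 1. There are at most $4N/3$.
- The arcs of types 2 and 3 at levels $l\ge\lambda$ only. There are at most $4NB/2^\lambda\le4N$.
- For $l<\lambda$, $h\in H_l$ and each $w$ on $\mathrm{seg}_l(h)$: an arc from $h$ to $w$ if $w$ is a leaf, and otherwise arcs from $h$ to $\mathrm{side}(w)$ and to all of $\Gamma(\mathrm{side}(w))$. There are at most $N(\Delta+1)$ per level.
- Arcs from each $z$ to all of $\Gamma(z)$. There are at most $N\Delta$.

If $z$ is light, then $\{z\}$ is an $L$-skeleton. Otherwise explore $z$. Cut each visited chain by Lemma 4 with $k=\max(k_0,\lambda)$, where $k_0$ is as in Lemma 5. A chain with $I$ active items gets at most $1+3\lambda+6I/B$ heads. By Lemma 3(b), the set $W$ of all heads has the stated size.

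Consider a piece that is a final chain, or a segment of level at least $\lambda$. Its head has an arc to the target of each of its active items, as before.

Now consider a segment of lower level. Its head has an arc to the leaf on the segment, if there is one, and to the target of each marker on it. If $w$ is on the segment and $\mathrm{side}(w)$ is light, the head reaches each active leaf at or below $\mathrm{side}(w)$ through $\Gamma(\mathrm{side}(w))$. This takes at most $1+(L-1)$ arcs.

So $W$ is connected as in Lemma 5, and Lemma 3(a) shows that it is an $L$-skeleton. ∎

*Proof of Theorem 3.* Let $b\ge2$ be the least integer such that
$$b^L\ge(8r/\varepsilon)(13+3\Lambda),\qquad\text{where }\Lambda=\lceil L\log_2b\rceil.$$
Then $b=O((r\log2r)^{1/L})$ and $\Lambda=O(\log2r)$. Put $\Delta=(13+3\Lambda)b$.

There is a $(1,b)$-guide of width $\Delta$ with no arcs. Its list $\Gamma(z)$ holds the active leaves at or below $z$, at the largest $\theta$ with $c_\theta(z)<b$.

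Given an $(l,b^l)$-guide with $l<L$, apply Lemma 6. Let the new list of $z$ be its $l$-skeleton at the largest $\theta$ with $c_\theta(z)<b^{l+1}$. This list has at most $\Delta$ members, and it also serves all smaller thresholds. We thus obtain an $(l+1,b^{l+1})$-guide.

Apply Lemma 6 once more, to the $(L,b^L)$-guide. The $L$ applications together choose $O(N\Lambda^2b)=O(mr^{1/L}\log^3(2r))$ arcs. Learn their rules, the links, and direct rules from each goal to the $\lceil8/\varepsilon\rceil$ best lookups below it.

For $j\le8/\varepsilon$, the empty set is an $L$-base. For larger $j$, (1) gives an $L$-base of size at most
$$1+(13+3\Lambda)rj/b^L\le\varepsilon j/4.$$
Lemma 1 completes the proof. ∎

**When Reductions Cannot Be Shared:** [Hesse, 2003] used convexity to construct sparse graphs that retain a long shortest path unless nearly quadratically many shortcuts are added. We need a stronger property. Some query must retain long paths to *almost all* of its lookups, and those paths must be forced to be *disjoint*. We must also control the redundancy.

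We combine Hesse's idea of advancing a vector one coordinate block at a time with the concentration of inner products. Concentration is used in a similar way to build graphs with large induced matchings [Fischer *et al.*, 2002; Alon *et al.*, 2012].

*Proof of Theorem 4.* Fix an integer $q\ge1$ with $L+2\le(2q+1)^{\delta/4}$. Asymptotic notation refers to a dimension $D\to\infty$. Put
$$Q=\{-q,\dots,q\}^D,\quad Y=\{-(L+1)q,\dots,(L+1)q\}^D,\quad P=|Q|,\quad g=D^{2/3}.$$

Let $V(\rho)$ count the vectors in $\mathbb Z^D$ of squared Euclidean length at most $\rho$. Each is a sum of at most $\rho$ signed unit vectors, so $V(\rho)\le(2D+1)^\rho$. This is $2^{o(D)}$ when $\rho=O(g)$.

Let $X\subseteq Q$ be a maximal set whose pairwise squared distances exceed $8gL$. By maximality, $|X|\ge P/V(8gL)$.

*The KB.* There is one lookup goal for each $x\in X$, placed in layer $LD+1$. The other goals have no lookups. They are triples $(\ell,y,\beta)$, consisting of a layer $-D\le\ell\le LD$, a vector $y\in Y$ and an integer counter $\beta$. For each $a\in Q$, "query $a$" is the goal $(-D,a,L|a|^2)$. We keep only the triples reachable from these queries.

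Each rule advances one layer. For $l=0,\dots,L$, *phase $l$* leads from layer $(l-1)D$ to layer $lD$.

- The $k$th step of phase 0 replaces the coordinate $y_k$ by any value $y_k'$ allowed in $Y$, and adds $2y_ky_k'$ to $\beta$.
- The $k$th step of a later phase adds any integer $e\in[-q,q]$ to $y_k$, provided $y$ stays in $Y$, and adds $e^2$ to $\beta$.
- A final rule leads from $(LD,x,\beta)$ to the lookup $x$ whenever $x\in X$ and $\beta\le g$.

There are $O(D)$ layers, $O(D)$ counter values, and $O(1)$ rules per goal. Since $|Y|\le(L+1)^DP$, the KB has at most $(L+2)^DP$ rules for large $D$.

Consider a path from query $a$ to lookup $x$. Let $u$ be its vector at layer 0, and let $\sigma_l\in Q$ be its displacement in phase $l\ge1$. Then $x=u+\sum_l\sigma_l$. Given $a$ and $x$, the displacements determine the path, so there are at most $P^L$ such paths. Every triple is reachable from a query, so the redundancy is at most $P^L$.

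The path's final counter is
$$L|a|^2+2\langle a,u\rangle+\sum_{l=1}^L|\sigma_l|^2=2\langle a,x\rangle+\sum_{l=1}^L|\sigma_l-a|^2.\tag{2}$$

*Typical pairs.* Call $(a,x)\in Q\times X$ *typical* if $|2\langle a,x\rangle|\le g$. For fixed $x$ and uniformly random $a$, the inner product has mean 0 and variance at most $q^4D$. By Chebyshev's inequality, the fraction of atypical pairs is at most $4q^4D/g^2=o(1)$.

If $(a,x)$ is typical, then $x$ is below $a$: take $u=x-La$ and every $\sigma_l=a$. Moreover, (2) shows that *every* path from $a$ to $x$ satisfies
$$\sum_{l=1}^L|\sigma_l-a|^2\le2g.\tag{3}$$
By Cauchy–Schwarz, every such path also has $|u+La-x|^2\le2gL$. This implies the following.

(∗) *If a goal $w$ in a layer $\ge0$ is below query $a$, then at most one lookup at or below $w$ is typical for $a$.*

Indeed, fix a path from $a$ to $w$, and let $u$ be its vector at layer 0. Two such lookups would both be within $\sqrt{2gL}$ of $u+La$. Their squared distance would be at most $8gL$, contradicting the choice of $X$.

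*Long rules.* Call a learned rule $w\to w'$ *long* if, for some $l\in\{1,\dots,L\}$, it leads from a layer $\le(l-1)D$ to a layer $\ge lD$. It *serves* a typical pair $(a,x)$ if $w$ is at or below $a$, and $x$ is at or below $w'$.

Fix an original path from $w$ to $w'$, and let $\sigma$ be its displacement in phase $l$. If the rule serves $(a,x)$, this path extends to one from $a$ to $x$, so (3) gives $|\sigma-a|^2\le2g$. That leaves at most $V(2g)$ choices of $a$. For each, (∗) applied to $w'$ leaves at most one $x$. So a long rule serves at most $V(2g)$ pairs.

*Counting.* Suppose that the number of learned rules is at most
$$\frac{P|X|}{D\,V(2g)}=P^2\,2^{-o(D)}.$$
They serve at most a $1/D$ fraction of $Q\times X$. Hence some query $a$ has $(1-o(1))|X|$ lookups that are typical and unserved.

A strategy for $a$ must reach each such $x$, and the path it uses contains no long rule. That path therefore contains a goal strictly inside each of the phases $1,\dots,L$, as well as $x$ itself. By (∗), these sets of $L+1$ goals are disjoint for different $x$. Each goal needs its own reduction, so for large $D$ the strategy contains at least
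$$(L+1)(1-o(1))|X|>s|X|$$
reductions. At most $|X|$ lookups lie below $a$, so Lemma 2 rules out stretch $s$.

Finally, given $M$, take the largest $D$ with $(L+2)^DP\le M$. The KB has at most $M$ rules and redundancy at most $M^L$. Our choice of $q$ gives $M=O(P^{1+\delta/4})$, so $P^22^{-o(D)}\ge M^{2-\delta}$ for large $M$. ∎

## 4 Conclusions

We close by relating these bounds to EBL systems and noting what they leave open.

**Tie to EBL Systems:** Three consequences deserve mention.

- *Learn the ranking before the rules.* A rule set has stretch $s$ for all probability assignments exactly when it puts each goal within $\lfloor s\rfloor$ rules of each lookup below it. Sufficiency is immediate. For necessity, let one lookup's probability tend to 1 and the others' to 0. The ideal cost tends to $i+d$, while a lookup $k$ rules away costs at least $ki+d$ in the limit. A learner that ignores the probabilities therefore faces the shortcut bounds of Section 1. For stretch $3/2$ on a path of lookups, it needs $\Theta(m^2)$ rules. Knowing only their order reduces this to $O(m)$.

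- *Redundancy has a second cost.* It was already known to make optimal strategies NP-hard to find [Greiner and Likuski, 1989; Greiner, 1991]. Theorem 4 gives an obstacle that no amount of computation removes. With unrestricted redundancy, every constant stretch can require $m^{2-o(1)}$ learned rules.

- *Part of the fixed ordering survives.* [Greiner and Likuski, 1989] noted that optimal strategies for different queries in a redundant KB need not agree on the order of their steps. Our near-optimal strategies all try the lookups below their queries in one global order, although their reductions differ.

**Extensions:** We have not determined the exponent of $r$ at integer stretches $s\ge2$. Our bounds place it between $1/s$ and $1/(s-1)$. Theorem 4 does not cover learners that invent predicates; the analogous question for shortcuts is studied by [Bernstein *et al.*, 2025; 2026]. Other natural directions are non-uniform costs, conjunctive rules, charging for the storage of strategies, and finding the smallest adequate rule set for a particular KB.

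**Results:** In the model of Section 2, an irredundant KB can need quadratically many learned rules to obtain all of the speed-up that EBL offers. For every query to obtain stretch $1+\varepsilon$, the worst-case number is $\Theta(m\min(m,1/\varepsilon))$, and suitable rules can be found in near-linear time for fixed $\varepsilon$. With redundancy $r$ and a fixed non-integer stretch $s>1$, the number is $m\cdot\min(m,r^{1/\lfloor s\rfloor})^{1\pm o(1)}$.
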